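# Nonlinear Control with Adversarial Disturbances: Hidden Dynamics and Paired Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a nonlinear system that depends linearly on an unknown matrix and is driven by an arbitrary bounded sequence of disturbances. Regret of the form $\mathrm{poly}(\text{dimension})\cdot T^{1-c}$, with an absolute constant $c>0$, is attainable if the system is linear, if it is known, or if the disturbances are independent Gaussians. We prove that no such guarantee exists once all three restrictions are dropped. This holds even for a contracting system, a fixed linear cost and constant comparator policies. We also introduce *paired imputation*, a learner whose regret is linear in the feature dimension and sublinear in $T$ for every fixed episode length. Its exponent approaches one as episodes get longer, which our lower bound shows is unavoidable. When the unknown term is integer-valued, a rounded version of the learner attains the $\sqrt T$ guarantee available for a known system. The extra cost is additive and quadratic in the size of the disturbances. Finally, we show that this quadratic dependence is necessary up to logarithms, even if the disturbances of an episode become i.i.d. Gaussian whenever any one of them is deleted.

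## 1 Introduction

Controllers often operate with an incomplete model and under disturbances, such as wind or customer demand, that are far from independent over time. Learning theory treats these two difficulties separately. Online nonlinear control (Kakade et al., 2020) learns dynamics that are linear in known nonlinear features, assuming independent noise. Nonstochastic control (Agarwal et al., 2019; Hazan et al., 2020) allows arbitrary disturbances, and learns unknown dynamics provided that they are linear. It does so by injecting random inputs, whose effect no disturbance sequence fixed in advance can imitate.

A small example shows why this argument is fragile under nonlinearity. Write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Let $v\in\{0,1\}$ be the product of an unknown bit and a binary action, and consider
$$
z_h=v\,\bigl(1-e(-2^h\gamma)\bigr)z_{h-1}^2+\varepsilon_h,\qquad \varepsilon_h=e(2^h\xi),\qquad z_0=e(\xi+\gamma v).
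$$
The disturbances do not depend on $v$. Yet $z_h=z_{h-1}^2$ for both values of $v$, so nothing is learned after the initial shift $\gamma$, which may be exponentially small. Meanwhile, the two possible trajectories are antipodal once $2^h\gamma=1/2$. The disturbances have concealed a large effect of the action.

This example does not by itself rule out low regret, since a controller need not identify the system and can always observe the cost of a policy by running it. To our knowledge, the following question has remained open: can an unknown nonlinear system be controlled under adversarial disturbances with the polynomial guarantees available for linear systems?

### 1.1 Our contribution

Our main result answers this question negatively (Theorem 2). For arbitrarily large fixed $n$, we construct contracting systems of dimension $O(T^{1/n})$, with episodes of length $O(\log\log T)$, on which every learner has regret $T/\mathrm{polylog}(T)$. The disturbances let the system check whether the learner has guessed a secret while revealing almost nothing else about it.

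Second, we show what remains possible. We propose *paired imputation*, which reconstructs the trajectories of unplayed policies from the residuals of the played one. For nonexpansive systems with $d$ features and episodes of length $H$, the cost of not knowing the dynamics is $\tilde O(H^2d\,T^{1-2^{-H-2}})$ (Theorem 1). If the unknown term is integer-valued, and both it and the disturbances are bounded by $\rho$, this cost drops to $\tilde O(\rho^2d^2)$, with no stability or continuity assumption (Theorem 3).

Finally, we show that the factor $\rho^2$ is optimal up to logarithms (Theorem 4). The same construction shows that the independence assumption of Kakade et al. (2020) cannot be weakened to $(H-1)$-wise independence.

### 1.2 Problem setup

The learner interacts with a system for $T\ge2$ episodes of $H$ steps. In episode $t$, the state $s_h\in\mathbb R^m$ evolves as
$$
s_{h+1}=f(s_h,a_h)+W^*\phi(s_h,a_h)+\varepsilon_{t,h},\qquad h=1,\dots,H, \tag{1}
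$$
where $a_h$ belongs to an action set $\mathcal A$. The drift $f$ and the feature map $\phi$, with values in $\mathbb R^d$, are known. The matrix $W^*\in\mathbb R^{m\times d}$ is unknown. The learner observes the states and pays $c_t(s_1,\dots,s_{H+1})\in[0,1]$, after which the function $c_t$ is revealed. The initial states, disturbances and costs are arbitrary, but are fixed before the interaction starts.

Let $\Pi$ be a finite class of policies $\pi=(\pi_h:\mathbb R^m\to\mathcal A)_{h\le H}$. Let $\ell_t(\pi)$ be the cost that $\pi$ would incur in episode $t$, with the same initial state and disturbances. The regret is
$$
\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T c_t(\text{trajectory of episode }t)\Big]-\min_{\pi\in\Pi}\sum_{t=1}^T\ell_t(\pi).
$$
Our lower bounds apply to all randomized learners, including those that act outside $\Pi$ and adapt within an episode.

Unmarked norms are Euclidean or operator norms, and $\|x\|_A=\sqrt{x^\top Ax}$. We assume $\|\phi\|\le1$ throughout. We call a problem *regular* if:

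1. $\|W^*\|\le1$ and $\|\varepsilon_{t,h}\|\le1$;
2. for all $\pi\in\Pi$ and $h$, the maps $s\mapsto(f+W^*\phi)(s,\pi_h(s))$ and $s\mapsto\phi(s,\pi_h(s))$ are $1$-Lipschitz;
3. each $c_t$ is $1$-Lipschitz for the distance $\max_h\|s_h-s'_h\|$.

## 2 Background and related work

### 2.1 Nonlinear control with independent noise

Kakade et al. (2020) study (1) with i.i.d. $\mathcal N(0,\sigma^2I)$ disturbances, arbitrary features and an arbitrary action set. For per-step costs in $[0,1]$, their regret against the policy with the best expected cost is $\tilde O(\sqrt{d(d+m+H)H^3T})$. The dependence on $\sigma$, on $\|W^*\|$ and on the size of the features is logarithmic. They leave more general disturbance models to future work. Related guarantees under continuity assumptions appear in Osband and Van Roy (2014), Curi et al. (2020) and Li (2026), all for stochastic noise. Lin et al. (2024) treat unknown nonlinear systems under a local, gradient-based notion of regret.

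### 2.2 Nonstochastic control

If $W^*$ is known, the learner can recover the disturbances and compute $\ell_t(\pi)$ for every $\pi$. Exponential weights then gives regret at most $\sqrt{T\log|\Pi|/2}$. Agarwal et al. (2019) and Xu (2026) obtain single-trajectory guarantees for known linear systems.

For unknown linear systems with convex costs, Hazan et al. (2020) and Simchowitz et al. (2020) obtain $\tilde O(T^{2/3})$ regret. The rate improves to $\tilde O(\sqrt T)$ with strongly convex costs (Simchowitz, 2020) or stochastic noise (Cassel et al., 2022). The closest hardness results rely on unstable dynamics (Chen and Hazan, 2021) or on unknown parameters that change over time (Minasyan et al., 2021). The system in our main lower bound is contracting and time-invariant.

### 2.3 Imputation and randomization

Replaying estimated disturbances under a different action is a standard device (Buesing et al., 2019; Alharbi et al., 2024). In the setting of corrupted labels, Feldman et al. (2025) observe that adding an independent residual to a prediction leaves a difference of two model errors, which is symmetric. We use the same symmetry for a pair of independently drawn policies.

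Our regression is a paired form of action centering from semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). In that setting the features of unplayed actions are observed. Here they depend on $W^*$ and must themselves be imputed. The rule of predicting only when certain, used in Section 3.2, comes from Li et al. (2008).

Our lower bounds combine the masked multiplication identity of Beaver (1991) with a four-call recursion in the style of Barrington (1989) and Ben-Or and Cleve (1992).

## 3 Methods

We consider two cases. In the first, the dynamics are Lipschitz, so trajectories can be imputed approximately. In the second, the unknown term is integer-valued, so they can be imputed exactly. For each case we give a learner and then a lower bound.

### 3.1 Case 1: when the dynamics are Lipschitz

#### 3.1.1 Paired imputation

For a list of pairs $(\zeta,y)\in\mathbb R^d\times\mathbb R^m$ and a parameter $\lambda>0$, the ridge estimate is
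$$
\Lambda=\lambda I+\sum\zeta\zeta^\top,\qquad \hat W=\Big(\sum y\,\zeta^\top\Big)\Lambda^{-1}.
$$
The learner keeps one such list for each step $h$, initially empty, with parameter $\lambda_h$ and estimates $\Lambda_h,\hat W_h$. Episode $t$ proceeds as follows.

1. **Draw a pair.** Draw $\pi_t$ and $\pi_t'$ independently from
$$p_t(\pi)\propto\exp\Big(-\sqrt{8\log|\Pi|/T}\,\sum_{t'<t}\hat\ell_{t'}(\pi)\Big).$$
Run only $\pi_t$, and record $\Delta_h=s_{h+1}-f(s_h,a_h)$.

2. **Impute.** For each $\pi\in\Pi$, set $\hat s_1=s_1$ and, with $\hat a_h=\pi_h(\hat s_h)$,
$$
\zeta_h(\pi)=\phi(s_h,a_h)-\phi(\hat s_h,\hat a_h),\qquad
\hat s_{h+1}=f(\hat s_h,\hat a_h)+\Delta_h-\hat W_h\zeta_h(\pi). \tag{2}
$$
Thus $\hat s_{h+1}$ is the model's prediction for $\pi$ plus the residual observed under $\pi_t$.

3. **Score.** With $B_h(\pi)=2\sqrt{\lambda_h}\,\|\zeta_h(\pi)\|_{\Lambda_h^{-1}}$, set
$$\hat\ell_t(\pi)=\max\Big\{0,\ c_t(\hat s_1,\dots,\hat s_{H+1})-\sum_hB_h(\pi)\Big\}.$$

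4. **Update.** For each $h$, append $(\zeta_h(\pi_t'),2\Delta_h)$ to list $h$.

**Theorem 1.** *Suppose that the problem is regular. Then paired imputation with $\lambda_h=400H^2d\log(1+T)\,T^{1-2^{-h-1}}$ satisfies*
$$
\mathrm{Reg}_T\le\sqrt{T\log|\Pi|/2}+250\,H^2d\log(1+T)\,T^{1-2^{-H-2}}.
$$

The proof is in Appendix A.1. Exchanging the two policies reverses the sign of their true feature difference, so the disturbances cancel from the regression on average. The imputed feature difference has this symmetry only approximately, and the analysis loses a square root at each step. We next show that the exponent must deteriorate with $H$ for every learner.

#### 3.1.2 Is a horizon-free exponent possible?

**Theorem 2.** *Let $n$ be a power of two. There is a constant $K=K(n)$ with the following property. For every $T\ge2$ and $H\ge8n^2$, there is a family of regular problems, sharing $f$, $\phi$, $\mathcal A$, $\Pi$, the initial state and the cost, such that:*

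1. *$d,m\le KT^{1/n}$, and $\Pi$ consists of at most $KT$ constant policies;*
2. *$f+W^*\phi$ is $\frac12$-Lipschitz jointly in the state and the action;*
3. *the cost is an affine function of the final state on all reachable trajectories;*
4. *every learner has, on some problem in the family,*
$$
\mathrm{Reg}_T\ \ge\ K^{-H}\,T^{\,1-H2^{-r}},\qquad r=\lfloor H/(8n^2)\rfloor .
$$

The proof is in Appendix A.2. It uses disturbances that are i.i.d. across episodes, with a law that is known to the learner and does not depend on $W^*$. The bound also holds on a single trajectory of length $T(H+1)$ without resets.

Taking $H=8n^2\lceil\log_2\log_2T\rceil$ gives regret $T/\mathrm{polylog}(T)$. Keeping $H$ fixed answers the question from the introduction.

**Corollary 1.** *Fix any $C,c>0$. For every sufficiently large $H$ and every constant $A_H$, no learner guarantees*
$$\mathrm{Reg}_T\le A_H\,(d\,m\log|\Pi|)^C\,T^{1-c}$$
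*on all regular problems with episodes of length $H$.*

Indeed, choose $n>4C/c$, take $H$ large enough that $H2^{-r}<c/4$, and let $T\to\infty$ in Theorem 2. The claimed upper bound is then $O(T^{1-c/2})$, while the lower bound is $\Omega(T^{1-c/4})$.

### 3.2 Case 2: when the unknown term is integer-valued

#### 3.2.1 Rounded paired imputation

In queueing and inventory models, the unknown part of the dynamics often counts items. Rounding can then remove the imputation error altogether.

Suppose that the rows of $W^*$ have norm at most $R$, and that $\rho\ge1$ bounds both $\|W^*\phi\|_\infty$ and $\|\varepsilon_{t,h}\|_\infty$. Put
$$
D=d\log(1+4TR^2)+2\log(mT),\qquad \beta=1+4\rho\sqrt D .
$$
The learner now keeps a single list, with $\lambda=R^{-2}$. It calls a vector $\zeta$ *resolved* if $\beta\|\zeta\|_{\Lambda^{-1}}<1/2$. Step 1 is unchanged, and the other steps become:

- **Impute.** Follow (2), rounding $\hat W\zeta_h(\pi)$ to the nearest integer vector. Stop at the first $h$ for which $\zeta_h(\pi)$ is unresolved.
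- **Score.** Set $\hat\ell_t(\pi)=0$ if the imputation stopped, and $\hat\ell_t(\pi)=c_t(\hat s_1,\dots,\hat s_{H+1})$ otherwise.
- **Update.** If the imputation of $\pi_t'$ stopped at step $h$, append $(\zeta_h(\pi_t'),2\Delta_h)$ to the list.

**Theorem 3.** *Suppose that the bounds $R,\rho$ above hold and that $W^*\phi(s,a)\in\mathbb Z^m$ for all $s,a$. Then rounded paired imputation satisfies*
$$
\mathrm{Reg}_T\le\sqrt{T\log|\Pi|/2}+200\,\rho^2D^2+2 .
$$

The proof is in Appendix A.1. The first term is the guarantee for a known system from Section 2.2. The second is polylogarithmic in $T$ and does not depend on $H$. The system may be unstable, the disturbances may be real-valued, and the features, policies and costs may be discontinuous.

#### 3.2.2 Is the quadratic cost necessary?

Under independent Gaussian noise, the noise level enters the regret only through a logarithm. A very weak form of dependence changes this.

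**Theorem 4.** *For every $\sigma\ge2$ there is a family of systems with*
$$m=2,\qquad d\le8\log_2\sigma,\qquad H\le16\log_2^2\sigma+1,\qquad |\Pi|\le\sigma^4,$$
*in which $\|W^*\|\le\sqrt d$, $W^*\phi\in\{0,1\}^2$, and only $W^*$ is unknown. There is also a known law for the $H$ disturbances of an episode, under which any $H-1$ of them are i.i.d. $\mathcal N(0,\sigma^2I_2)$. For $T\le\sigma^2/(4H)$, they have the following properties.*

1. *If the episodes are drawn independently from this law, every learner's expected cost exceeds that of a fixed policy in $\Pi$ by at least $T/4$, for some $W^*$.*
2. *Every learner has $\mathrm{Reg}_T\ge T/4$ for some $W^*$ and some fixed disturbance sequence with $\|\varepsilon_{t,h}\|_\infty\le\rho:=\sigma\sqrt{2\log(8\sigma^2)}$.*

The proof is in Appendix A.2. By the second claim, the regret stays linear for $\rho^2/\mathrm{polylog}(\rho)$ episodes, while $D$ and $\log|\Pi|$ are polylogarithmic in $\rho$. The exponent of $\rho$ in Theorem 3 is therefore optimal.

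The first claim should be compared with Kakade et al. (2020). After appending the known drift to the features, their theorem gives regret $\mathrm{polylog}(\sigma T)\sqrt T$ for the same systems under fully independent noise. In Theorem 4 the disturbances before any step are independent of those after it. Hence rapid mixing cannot replace independence either.

## 4 Discussion and impact statement

We showed that the polynomial guarantees of nonstochastic control do not extend to unknown nonlinear systems, even under contraction. We also showed that integrality restores them, at an additive cost whose dependence on the disturbance size is optimal up to logarithms.

Several questions remain. Theorems 1 and 2 show that the best exponent is below one for each $H$ and tends to one, but they do not determine how fast. Our lower bounds use large finite action sets and specially designed features, so convex action sets or particular feature families may behave better. Our learners enumerate $\Pi$, and an oracle-efficient version would be useful. The work is theoretical. Its practical implication is that randomized inputs and stability alone do not guarantee that a controller can learn under correlated disturbances.

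## A Theoretical results

### A.1 Analysis of paired imputation

Fix an episode $t$, and let $\phi_h^\pi$ be the feature vector at step $h$ of the true trajectory of $\pi$. Define
$$
\zeta^*_{t,h}=\phi_h^{\pi_t}-\phi_h^{\pi_t'},\qquad
\eta_{t,h}=W^*(\phi_h^{\pi_t}+\phi_h^{\pi_t'})+2\varepsilon_{t,h}.
$$
We may generate $(\pi_t,\pi_t')$ by first drawing two independent policies from $p_t$, and then a fair sign $\chi_t$ that decides which one is run.

**Lemma 1.** *We have $2\Delta_h=W^*\zeta^*_{t,h}+\eta_{t,h}$. Moreover, the vectors $\eta_{t,h}$ and $\chi_t\zeta^*_{t,h}$, for $h\le H$, are determined before $\chi_t$ is drawn.*

*Proof.* The identity follows from $\Delta_h=W^*\phi_h^{\pi_t}+\varepsilon_{t,h}$. The initial state and the disturbances are fixed, so $\phi_h^\pi$ does not depend on which policy is run. Reversing $\chi_t$ therefore preserves $\eta_{t,h}$ and negates $\zeta^*_{t,h}$. ∎

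**Lemma 2.** *Let $U\ge0$. Suppose that, with probability at least $1-\delta$, we have $\hat\ell_t(\pi)\le\ell_t(\pi)$ for all $t,\pi$, and $\sum_t(\ell_t-\hat\ell_t)(\pi_t')\le U$. Then*
$$\mathrm{Reg}_T\le\sqrt{T\log|\Pi|/2}+U+2\delta T.$$

*Proof.* Let $\pi^*$ be the best policy in $\Pi$. Given the past, $\pi_t'$ has the same law as $\pi_t$ and is independent of $\hat\ell_t$. Hence
$$
\mathrm{Reg}_T=\mathbb E\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(\pi^*)\big)
+\mathbb E\sum_t\big[(\ell_t-\hat\ell_t)(\pi_t')+(\hat\ell_t-\ell_t)(\pi^*)\big].
$$
The first sum is at most $\sqrt{T\log|\Pi|/2}$ for every sequence of losses in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The second is at most $U$ on the stated event, and at most $2T$ always. ∎

**Proof of Theorem 1.** Put $D_0=d\log(1+T)\ge1$ and $\Gamma=400H^2D_0$. Write $\zeta_{t,h}$ and $B_{t,h}$ for $\zeta_h(\pi_t')$ and $B_h(\pi_t')$ in episode $t$.

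*The bonuses.* Since $\|\zeta_{t,h}\|\le2$ and $\lambda_h\ge4$, the numbers $\|\zeta_{t,h}\|^2_{\Lambda_h^{-1}}$ lie in $[0,1]$. Each update multiplies $\det\Lambda_h$ by one plus this number. Their sum is therefore at most $2d\log(1+4T/\lambda_h)\le2D_0$. By Cauchy–Schwarz,
$$
\sum_tB_{t,h}\le2\sqrt{2\lambda_hTD_0}=2\sqrt{2\Gamma D_0}\;T^{1-2^{-h-2}}. \tag{3}
$$

*The good event.* By Lemma 1, the partial sums of $\eta_{t,h}\zeta_{t,h}^{*\top}$ form a martingale. Its increments have Frobenius norm at most $8$, because $\|\eta_{t,h}\|\le4$. By Doob's inequality, with probability at least $1-64H/\sqrt T$, all these partial sums have norm at most $T^{3/4}$, for every $h$. We work on this event.

*The confidence bound.* We prove by induction on $h$ that, in every episode and for all $\zeta$,
$$
\|(\hat W_h-W^*)\zeta\|\le2\sqrt{\lambda_h}\,\|\zeta\|_{\Lambda_h^{-1}}. \tag{4}
$$
Equation (2) can be rewritten as
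$$\hat s_{h+1}=(f+W^*\phi)(\hat s_h,\hat a_h)+\varepsilon_{t,h}+(W^*-\hat W_h)\zeta_h(\pi).$$
Suppose that (4) holds for all steps before $h$. By regularity, the true state $s_h^\pi$ of any policy satisfies
$$
\|\hat s_h-s_h^\pi\|\le\sum_{j<h}B_j(\pi). \tag{5}
$$
In particular, $\|\zeta_{t,h}-\zeta^*_{t,h}\|\le\sum_{j<h}B_{t,j}$.

We have $\hat W_h-W^*=(S-\lambda_hW^*)\Lambda_h^{-1}$, where $S$ sums the following terms over earlier episodes:
$$
(2\Delta_h-W^*\zeta)\zeta^\top=\eta\,\zeta^{*\top}+\eta\,(\zeta-\zeta^*)^\top+W^*(\zeta^*-\zeta)\zeta^\top .
$$
The last two terms have total norm at most $6\|\zeta-\zeta^*\|$. By (3),
$$
\|S\|\le T^{3/4}+12H\sqrt{2\Gamma D_0}\;T^{1-2^{-h-1}}\le(1+340H^2D_0)\,T^{1-2^{-h-1}}\le\lambda_h .
$$
Thus $\|(\hat W_h-W^*)\zeta\|\le2\lambda_h\|\Lambda_h^{-1}\zeta\|$, which implies (4).

*The regret.* Bound (5) now holds for all $h\le H+1$. Since the costs are Lipschitz and nonnegative,
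$$0\le\ell_t(\pi)-\hat\ell_t(\pi)\le2\sum_hB_h(\pi).$$
By (3), Lemma 2 applies with $U=114H^2D_0T^{1-2^{-H-2}}$ and $2\delta T=128H\sqrt T$. ∎

For Theorem 3 we use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 1). Let $x_t$ be predictable vectors, let $\omega_t$ be conditionally $\varsigma$-sub-Gaussian scalars, and put $V_t=\lambda I+\sum_{j\le t}x_jx_j^\top$. Then, with probability at least $1-\delta$, for all $t$,
$$
\Big\|\sum_{j\le t}\omega_jx_j\Big\|^2_{V_t^{-1}}\le\varsigma^2\Big(\log\frac{\det V_t}{\lambda^d}+2\log\frac1\delta\Big). \tag{6}
$$

**Proof of Theorem 3.** Let $h_t$ be the first step at which $\zeta^*_{t,h}$ is unresolved for the learner's current $\Lambda$. Put $(\zeta_t^*,\eta_t)=(\zeta^*_{t,h_t},\eta_{t,h_t})$, or $(0,0)$ if there is no such step. Being resolved is invariant under negation. By Lemma 1, $h_t$, $\eta_t$ and $\chi_t\zeta_t^*$ are therefore determined before $\chi_t$ is drawn.

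For each coordinate $i\le m$, apply (6) with $x_t=\chi_t\zeta_t^*$, $\omega_t=\chi_t(\eta_t)_i$, $\varsigma=4\rho$ and $\delta=1/(mT)$. With probability at least $1-1/T$,
$$
\Big\|\sum_{j\le t}(\eta_j)_i\,\zeta_j^*\Big\|_{V_t^{-1}}\le4\rho\sqrt D\qquad\text{for all } i\le m,\ t\le T. \tag{7}
$$
On this event, we show by induction on $t$ that the list before episode $t$ consists exactly of the pairs $(\zeta_j^*,W^*\zeta_j^*+\eta_j)$ with $j<t$ and $\zeta_j^*\ne0$.

If this holds before episode $t$, then $\Lambda=V_{t-1}$. By (7) and $\sqrt\lambda R=1$,
$$\|(\hat W-W^*)\zeta\|_\infty\le\beta\|\zeta\|_{\Lambda^{-1}}.$$
When $\zeta$ is a resolved difference of two feature vectors, $W^*\zeta$ is an integer vector, and rounding $\hat W\zeta$ returns it exactly. Every imputed trajectory thus equals the true one until it stops. In particular, the imputation of $\pi'_t$ stops exactly at $h_t$, if $h_t$ exists. By Lemma 1, the appended pair has the claimed form. This completes the induction.

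It follows that $\hat\ell_t\le\ell_t$, and that $\sum_t(\ell_t-\hat\ell_t)(\pi_t')$ is at most the final length of the list. Each appended pair multiplies $\det\Lambda$ by at least $1+1/(4\beta^2)$, while $\log(\det\Lambda/\lambda^d)\le D$. The length is therefore at most $8\beta^2D\le200\rho^2D^2$. Lemma 2 finishes the proof. ∎

### A.2 Lower bounds

#### A.2.1 Two general lemmas

The first lemma computes a product of hidden bits using only queries that are linear in those bits. Its arithmetic is in $\mathbb F_2$.

**Lemma 3.** *Let $n$ be a power of two and $Q=n^2$. There are indices $i_1,\dots,i_Q\in[n]$, functions $\tau_j:\mathbb F_2^{j-1}\to\mathbb F_2$, and a function $G:\mathbb F_2^Q\to\mathbb F_2$ with the following property. For all $v\in\mathbb F_2^n$ and $\mu\in\mathbb F_2^Q$, the answers*
$$
y_j=\tau_j(y_1,\dots,y_{j-1})\,v_{i_j}+\mu_j,\qquad j=1,\dots,Q,
$$
*satisfy $G(y)+G(\mu)=v_1v_2\cdots v_n$.*

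*Proof.* Let $G$ be the identity on one bit. On four blocks of equal length, define
$$G(y^1,y^2,y^3,y^4)=G(y^1)G(y^2)+G(y^3)+G(y^4).$$
For a dyadic interval $I\subseteq[n]$, write $v_I=\prod_{i\in I}v_i$. For each bit $\tau$, we construct a protocol $P(I,\tau)$ of $|I|^2$ queries such that $G(y)+G(\mu)=\tau v_I$. Its sequence of indices will depend only on $I$.

If $I=\{i\}$, ask for $\tau v_i+\mu$. Otherwise, split $I$ into halves $I',I''$ and run four protocols in order. Writing $Y_k=G(y^k)$ and $M_k=G(\mu^k)$, they give
$$
\begin{aligned}
P(I',\tau):&\quad Y_1=\tau v_{I'}+M_1, &\qquad P(I'',1):&\quad Y_2=v_{I''}+M_2,\\
P(I'',Y_1):&\quad Y_3=Y_1v_{I''}+M_3, &\qquad P(I',\tau Y_2):&\quad Y_4=\tau Y_2v_{I'}+M_4 .
\end{aligned}
$$
Each multiplier depends only on $\tau$ and on earlier answers. Finally,
$$
M_1M_2=(Y_1+\tau v_{I'})(Y_2+v_{I''})=Y_1Y_2+(Y_3+M_3)+(Y_4+M_4)+\tau v_I,
$$
which is the required identity. Take $P([n],1)$. ∎

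The *affinity* of two laws $P,P'$ is $\int\sqrt{dP\,dP'}$. We use two standard facts. If two sequentially generated laws have conditional affinity at least $a$ at each of $k$ stages, their affinity is at least $a^k$; this follows by integrating out the stages from last to first. Also, affinity at least $1-\alpha$ implies total variation distance at most $\sqrt{2\alpha}$.

**Lemma 4.** *Consider environments indexed by $w$ in a finite set $\mathcal A$. In each of $T$ rounds, a learner chooses $x\in\mathcal A$ and observes a fresh draw from $P_{w,x}$. Suppose that there are laws $P_{0,x}$ whose affinity with $P_{w,x}$ is at least $1-\alpha$ whenever $x\ne w$. If $T\le|\mathcal A|/4$ and $T\alpha\le1/32$, then in some environment $w$ the learner never chooses $w$, with probability at least $1/2$.*

*Proof.* Let $E_w$ be the event that $w$ is ever chosen. Under the reference laws $P_{0,x}$, the probabilities of the events $E_w$ sum to at most $T$. Some $E_w$ thus has reference probability at most $1/4$.

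In environment $w$, replace $P_{w,w}$ by $P_{0,w}$. This does not change the probability of $E_w$. The modified interaction has affinity at least $1-T\alpha$ with the reference interaction, so their total variation distance is at most $1/4$. Hence $E_w$ has probability at most $1/2$ in environment $w$. ∎

Both constructions use the following notation. For $q\ge2$, let $\mathcal A\subset\mathbb R^{nq}$ consist of the vectors $x=(x_1,\dots,x_n)$ whose blocks are standard basis vectors of $\mathbb R^q$. Let $x^{[i]}$ be $x$ with all blocks but the $i$-th set to zero. For a secret $w\in\mathcal A$, put $v_i=\langle w,x^{[i]}\rangle$, so that
$$v_1\cdots v_n=\mathbb 1\{x=w\}.$$
The class $\Pi$ consists of the constant policies.

#### A.2.2 The contracting system

**Proof of Theorem 2.** Let $Q=n^2$ and $q=\lceil(4T)^{1/n}\rceil$. Let $b$ be the least even integer with $b\ge(8n\sqrt T)^{2^{-r}}$, so that $b\le24n\,T^{2^{-r}}$. Define
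$$
\theta_l=b^{-2^{r-l}}\quad(0\le l\le r),\qquad\theta_{r+1}=\tfrac12,\qquad\gamma=\theta_0\le\frac1{8n\sqrt T}.
$$
Put $k_l=\theta_l/\theta_{l-1}$ and $N_l=\theta_l/\gamma$. These are positive integers, with $k_l=1/\theta_l$ for $1\le l\le r$ and $k_{r+1}=b/2$.

*Step 1: a time-varying system.* The state consists of the following registers:

- a marker equal to $1$;
- the chosen action $x\in\mathbb R^{nq}$;
- the answers $y\in\mathbb R^Q$;
- two work registers $z,z'\in\mathbb C\cong\mathbb R^2$;
- an output $o\in\mathbb R$.

All registers but the marker start at zero. Unless a step assigns them, the marker, $x$ and $y$ are copied, and $z,z',o$ are reset to zero.

The disturbances of an episode are functions of independent variables $\xi_1,\dots,\xi_Q$ and $\mu_1,\dots,\mu_Q$. Each $\mu_j$ is a fair bit. Each $\xi_j$ has density $\psi(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. Below, the disturbance is the term in square brackets.

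The first step stores the action in $x$, and all later actions are ignored. Then, for $j=1,\dots,Q$, the system performs the following $r+4$ steps, where $\bar v=\tau_j(y_{<j})\,v_{i_j}\in\{0,1\}$:

- (a) $z\leftarrow\bar v\,\gamma+[\xi_j]$.
- (b) $z\leftarrow\bar v\,(1-e(-\theta_0))\,e(z)+[e(\xi_j)]$.
- (c) For $l=1,\dots,r+1$: $\;z\leftarrow\bar v\,(1-e(-\theta_l))\,z^{k_l}+[e(N_l\xi_j)]$. In the last of these steps, also $z'\leftarrow[(-1)^{\mu_j}e(N_{r+1}\xi_j)]$.
- (d) $y_j\leftarrow\big(1-\mathrm{Re}(z\,\overline{z'})\big)/2$.

The last two steps are $z\leftarrow[G(\mu)]$ and $o\leftarrow(G(y)+z)\bmod2$. This uses $Q(r+4)+3\le8Qr\le H$ steps. We insert idle steps after the first to reach exactly $H$.

The secret enters only through terms of the form $\bar v\,g(z)$, with $g$ known. Such a term equals $W_w\phi_h$ for
$$\phi_h=\sqrt n\,\tau_j(y_{<j})\,g(z)\,x^{[i_j]}\in\mathbb C^{nq}\cong\mathbb R^{2nq},$$
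where $W_w$ writes $n^{-1/2}\sum_kw_k(\phi_h)_k$ into the register $z$. Note that $\|W_w\|=1$. In the other steps we take $\phi_h=0$. All remaining operations form a known drift $f_h$.

*Step 2: the output.* Let $u_j=\xi_j+\gamma\bar v$ be the value of $z$ after (a). Because $N_l\gamma=\theta_l$, both values of $\bar v$ satisfy
$$
e(N_lu_j)=\bar v\,(1-e(-\theta_l))\,e(N_lu_j)+e(N_l\xi_j).
$$
Hence $z=e(u_j)$ after (b), and by induction $z=e(N_lu_j)$ after step $l$ of (c). At the end of (c),
$$z=(-1)^{\bar v}e(N_{r+1}\xi_j),\qquad z'=(-1)^{\bar v+\mu_j}z.$$
So (d) records $y_j=\bar v+\mu_j\bmod2$. By Lemma 3, the final output is $o=\mathbb 1\{x=w\}$.

*Step 3: the information revealed.* Suppose that $x\ne w$. Then $G(\mu)=G(y)$. By Step 2, the whole trajectory is a function of $(x,u,y)$ that does not depend on $w$.

Given the earlier pairs, $y_j$ is a fair bit independent of $u_j$, and $u_j$ has density $\psi$ or $\psi(\cdot-\gamma)$. Take as reference the law under which all $u_j\sim\psi$ and all fair bits $y_j$ are independent. The affinity of $\psi$ and its shift is
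$$
1-\tfrac12\big\|\sqrt\psi-\sqrt{\psi(\cdot-\gamma)}\big\|_{L^2}^2\ \ge\ 1-\tfrac{\gamma^2}2\big\|(\sqrt\psi)'\big\|_{L^2}^2=1-\frac{\pi^2\gamma^2}8 .
$$
Lemma 4 therefore applies with $\alpha=2Q\gamma^2\le1/(32T)$ and $|\mathcal A|=q^n\ge4T$. For some $w$, the output is zero in all $T$ episodes with probability at least $1/2$.

*Step 4: contraction and time invariance.* Let $\mathcal S_h$ be the set of states reachable before step $h$, over all secrets, actions and values of $(\xi,\mu)$. We claim that $f_h$ and $\phi_h$ are bounded by $K_0$ and are $K_0b$-Lipschitz on $\mathcal S_h\times\mathcal A$, for some $K_0=K_0(n)\ge1$.

Boundedness is immediate. If two arguments differ in $x$, $y$ or the action, they are at distance at least one, and the Lipschitz bound follows from boundedness. Otherwise they differ only in $z,z'$. The function $g$ is constant in (a) and $4\pi$-Lipschitz in (b). In (c), its Lipschitz constant on the unit circle is at most $k_l|1-e(-\theta_l)|$. This is at most $2\pi k_l\theta_l=2\pi$ for $l\le r$, and equals $b$ for $l=r+1$. Step (d) and the output step are $1$-Lipschitz in $(z,z')$ on their reachable states. This proves the claim.

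Let $\kappa=1/(16K_0b)$ and $f_{H+1}=\phi_{H+1}=0$. For $s\in\mathcal S_h$ and $h\le H+1$, define
$$
f(\kappa^{h-1}s,a)=\kappa^hf_h(s,a),\qquad\phi(\kappa^{h-1}s,a)=\kappa^h\phi_h(s,a),
$$
and multiply the disturbance of step $h$ by $\kappa^h$. The scaled marker identifies $h$, so these maps are well defined. The new trajectories are the old ones with the $h$-th state multiplied by $\kappa^{h-1}$.

For two arguments with the same $h$, the Lipschitz ratio of $f$ or $\phi$ is at most $\kappa K_0b\le1/4$. For arguments at steps $h<h'$, the markers differ by at least $\kappa^{h-1}/2$ and the values by at most $2K_0\kappa^h$. The ratio is again at most $1/4$.

By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $f$ and $\phi$ in this way, and compose $\phi$ with the projection onto the unit ball, which leaves its reachable values unchanged. Then $f+W_w\phi$ is $\frac12$-Lipschitz, and all disturbances have norm at most one.

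*Step 5: the regret.* Let the cost be one minus the output coordinate of the final state, clipped to $[0,1]$. The problem is regular, and the cost of an episode is $1-\kappa^H\mathbb 1\{x=w\}$. By Step 3, for some $w$ the regret averaged over the disturbances is at least
$$
\tfrac12T\kappa^H\ \ge\ \tfrac12(384\,nK_0)^{-H}\,T^{1-H2^{-r}}.
$$
Some fixed disturbance sequence attains at least this average. Finally, $d=2nq$, $m=nq+Q+6$ and $|\Pi|=q^n\le2^{n+2}T$, so all four claims hold for a suitable $K(n)$.

For the single-trajectory statement, recall that $f$ and $\phi$ vanish on final states. One more disturbance, equal to the initial state and of norm one, starts the next episode. Charging the same cost function at every step gives the same regret, since the output register is zero at all other steps. ∎

#### A.2.3 Almost independent Gaussian disturbances

**Proof of Theorem 4.** Let $n$ be the least power of two with $n\ge2\log_2\sigma$. Put $q=2$, $Q=n^2$ and $H=Q+1$. Then $d=2n$, $H$ and $|\Pi|=2^n$ satisfy the stated bounds, and $|\mathcal A|\ge\sigma^2\ge4T$. Write $\mathrm{bit}(u)=\lfloor u\rfloor\bmod2$. For a centered Gaussian $u$ this is a fair bit, since negating $u$ flips it almost surely.

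*The disturbances.* For $\varepsilon_h=(\varepsilon_h^{(1)},\varepsilon_h^{(2)})$, put $\mu_j=\mathrm{bit}(\varepsilon^{(1)}_{j+1})$ and $\mu'_h=\mathrm{bit}(\varepsilon_h^{(2)})$. Take i.i.d. $\mathcal N(0,\sigma^2I_2)$ vectors and condition on
$$
\mu_1'+\dots+\mu_H'=G(\mu)\pmod 2. \tag{8}
$$
Given all coordinates except any single $\varepsilon_h^{(2)}$, this event has probability $1/2$. The conditioning therefore preserves the joint law of any $H-1$ disturbances. It also preserves the joint law of all first coordinates.

*The system.* Let $M$ be the least even integer larger than $2\rho$. Start from $s_1=0$, let $x$ be the first action, and ignore later actions. Set
$$
s_{h+1}=\big(\bar v_h+\varepsilon_h^{(1)},\ \ MC_h+\varepsilon_h^{(2)}\big).
$$
Here $C_h\le2^{O(H)}$ is a positive integer that encodes $h$, $x$, and the bits of both coordinates of $s_2,\dots,s_h$. We put $C_0=0$. Further,
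$$\bar v_1=0,\qquad \bar v_{j+1}=\tau_j(y_{<j})\,v_{i_j},\qquad y_j=\mathrm{bit}(s^{(1)}_{j+2}).$$

This system has the form (1). The drift and the features read $C_{h-1}$ as the integer nearest to $s_h^{(2)}/M$, and vanish if it is not a valid code. The drift is $(0,MC_h)$. The feature vector is zero at step $1$ and $\tau_j(y_{<j})x^{[i_j]}$ at step $j+1$. The rows of $W^*$ are $w$ and $0$. The cost reads the final state in the same way and equals $1-o$, where
$$o=G(y)+\sum_{h=1}^H\mathrm{bit}(s_{h+1}^{(2)})\bmod 2,$$
with $o=0$ for an invalid code.

Let $\mathcal E$ be the event that all disturbances in all episodes have sup-norm at most $\rho$. Their marginals are Gaussian, so
$$\mathbb P(\mathcal E^c)\le4TH\exp(-\rho^2/2\sigma^2)\le1/8.$$
On $\mathcal E$, the system agrees under every policy with an *ideal* system that always reads the code correctly.

*The ideal system.* Here $y_j=\bar v_{j+1}+\mu_j\bmod2$. Since $M$ is even, $\mathrm{bit}(s_{h+1}^{(2)})=\mu'_h$. By (8) and Lemma 3, $o=\mathbb 1\{x=w\}$.

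Suppose that $x\ne w$, and put $u_h=s^{(1)}_{h+1}$. Given its predecessors, each $u_h$ is $\mathcal N(0,\sigma^2)$ or $\mathcal N(1,\sigma^2)$. Given all the $u_h$, the variables $\varepsilon_h^{(2)}$ are i.i.d. Gaussians conditioned on $\sum_h\mu_h'=G(y)\bmod 2$. This conditional law does not depend on $w$.

For the reference law, take the $u_h$ i.i.d. $\mathcal N(0,\sigma^2)$ and keep the same conditional law for the second coordinates. The affinity of $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ is $\exp(-1/(8\sigma^2))$. Lemma 4 thus applies with $\alpha=H/(8\sigma^2)\le1/(32T)$. For some $w$, the learner never chooses $w$ in the ideal system, with probability at least $1/2$.

*The regret.* Let $Z\in[-T,T]$ be the learner's total cost in the actual system minus that of the constant policy $w$. On $\mathcal E$ we have $Z\ge0$, with $Z=T$ if $w$ is never chosen. Hence $\mathbb E[Z\mathbb 1_{\mathcal E}]\ge3T/8$, and
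$$\mathbb E Z\ge3T/8-T/8=T/4.$$
This is the first claim. We also have $\mathbb E[Z\mid\mathcal E]\ge3T/8$, so some fixed disturbance sequence in $\mathcal E$ gives the second. ∎
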